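\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Fb}{\mathbb{F}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\Harm}{\mathcal{H}}
\newcommand{\Up}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Llin}{\Lambda_{\mathrm{lin}}}

\begin{document}

\title{Coset Guesswork Subject to Distortion:\\
Exact Optimal Exponent for Symmetric Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the least exponential growth rate, over all parity-check matrices, of the $\rho$-th moment of the number of guesses needed to come within Hamming distance $nD$ of a noise vector whose syndrome is known. For i.i.d.\ $q$-ary symmetric noise, any $\rho,D>0$, and a syndrome of $r$ bits per symbol, it is
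\[
\Llin=\rho\,\kappa\,\bigl[h_\alpha-h(D/\kappa)\bigr]^+,
\qquad \kappa=1-r/h_\alpha ,
\]
and zero if $\kappa\le0$. Here $h_\alpha$ is the R\'enyi entropy of the noise of order $1/(1+\rho)$, and $h$ is the volume exponent of Hamming balls. At $D=0$, a random matrix lowers the guessing exponent as much as any hint of the same size, for all moments at once. In contrast, whenever $D>0$ and $\Llin>0$, we prove that: (i)~every matrix is exponentially worse than the best nonlinear hint; (ii)~the random ensemble, whose exponent we compute, is exponentially worse than the best matrix; and (iii)~two rounds of adaptive checks beat every fixed matrix. The converse holds at finite length and for all moments and noise levels simultaneously. It implies that no sequence of matrices is optimal for two moments with positive exponents. We also bound the gain from any number of adaptive rounds; the exact adaptive exponent is left open.
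\end{abstract}

\begin{IEEEkeywords}
Guesswork, distortion, linear codes, R\'enyi entropy, coset weight enumerator, random-cluster measure, adaptive parity checks.
\end{IEEEkeywords}

%==================================================================
\section{Introduction}
%==================================================================

Guessing an i.i.d.\ vector exactly, a problem raised by Massey~\cite{massey94}, has $\rho$-th moment exponent $\rho h_\alpha$ with $\alpha=1/(1+\rho)$~\cite{arikan}. Ar{\i}kan and Merhav~\cite{am} allowed a distortion $D$. For symmetric noise and Hamming distortion their exponent is $\rho[h_\alpha-h(D)]^+$. An unrestricted hint of $r$ bits per symbol lowers it to
\begin{equation}
\Lambda_{\mathrm{any}}=\rho\,[h_\alpha-h(D)-r]^+;
\label{eq:any}
\end{equation}
see Graczyk, Lapidoth, Merhav and Pfister~\cite{glmp} for the general theory of such hints. Motivated by noise-guessing decoders~\cite{grand}, Tavakoli~\cite{tavakoli} studied the case in which $D=0$ and the hint is the syndrome of a random linear code. His main formula says that the parity checks achieve the full shift $\rho r$ of the Ar{\i}kan--Merhav exponent. We ask how far this shift law extends to $D>0$, and answer by finding the exact exponent of the best matrix.

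The closest earlier work concerns linear lossy compression, in which the syndrome is used to make one estimate of small expected distortion. Massey~\cite{massey78} asked whether it is optimal to describe some coordinates losslessly and ignore the others. Ancheta~\cite{ancheta} proved this for fair bits, and Wu~\cite{wu} recently proved it for all Bernoulli sources. Our optimal matrices have this time-sharing form, and our converse uses a $q$-ary version of one of Wu's lemmas. Moments, however, are governed by rare noise vectors and behave differently from averages. Wu's converse is proved coset by coset and so applies equally to adaptively chosen checks, whereas we show that adaptivity strictly improves the guessing exponent. Our additional tool is a power inequality between the weight enumerators of a code and its cosets, Theorem~\ref{thm:pf}(c).

Section~\ref{sec:model} defines the model. Sections~\ref{sec:single} and~\ref{sec:pf} give the converse tools, and Section~\ref{sec:tools} the achievability tools. Section~\ref{sec:main} states and proves the main theorem. Sections~\ref{sec:random} and~\ref{sec:adaptive} treat random and adaptive checks, and Section~\ref{sec:num} compares the exponents numerically. No proof relies on the results of~\cite{tavakoli}.

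%==================================================================
\section{System Model and Notation}
\label{sec:model}
%==================================================================

Fix a prime power $q$, a rational code rate $R\in(0,1)$, and $D>0$. There are $m=n(1-R)$ checks, where $n$ runs over lengths for which this is an integer. We put $r=(1-R)\log q$, so that $q^m=2^{nr}$. Here $\log$ is binary, $\ln$ is natural, $[a]^+=\max(a,0)$, and $|x|$ is Hamming weight.

The noise $e\in\Fb_q^n$ is \emph{symmetric with parameter} $p\in(0,1-1/q)$: its coordinates are independent, and each takes every nonzero value with probability $p/(q-1)$. Its law is
\[
P(x)=(1-p)^n\theta^{|x|},\qquad \theta=\frac{p}{(q-1)(1-p)}\in(0,1).
\]

\begin{definition}[Guesswork subject to distortion]
A \emph{hint} is a partition of $\Fb_q^n$ into at most $q^m$ cells. The guesser learns the cell containing $e$ and uses a list $y_1,y_2,\ldots$ of distinct vectors, chosen for that cell, whose balls of radius $nD$ cover it. The guesswork is
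\[
G=G(e)=\min\{j:|e-y_j|\le nD\}.
\]
For a matrix $\Hm\in\Fb_q^{m\times n}$, the cells are the cosets of $\ker\Hm$. For $\rho>0$ we define
\[
\Llin=\lim_{n\to\infty}\frac1n\log\ \min_{\Hm,\ \mathrm{lists}}\Eb[G^\rho].
\]
Corollary~\ref{cor:exact} shows that the limit exists.
\end{definition}

If a codeword is sent with additive noise $e$, each noise guess gives an estimate of the codeword. Then $G$ is the position of the first estimate with symbol error rate at most $D$. Setting $D=0$ gives the constrained guesswork of~\cite{tavakoli}.

For $0<s\le1$ put
\[
u(s)=\log\bigl(1+(q-1)s\bigr),\qquad
\delta(s)=\frac{(q-1)s}{1+(q-1)s}.
\]
Let $h(d)=-d\log d-(1-d)\log(1-d)+d\log(q-1)$ for $0\le d\le1-1/q$, and let $h(d)=\log q$ for larger $d$. Then
\begin{equation}
h(d)\le u(z)-d\log z\qquad(0<z\le1),
\label{eq:legendre}
\end{equation}
with equality when $\delta(z)=\min(d,1-1/q)$. A ball of radius $Nd$ in $\Fb_q^N$ has at most $2^{Nh(d)}$ points.

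For $\tau\ge0$ put
\[
s_\tau=\theta^{1/(1+\tau)},\qquad E(\tau)=(1+\tau)u(s_\tau)-u(\theta).
\]
The R\'enyi entropy of one noise symbol, of order $\alpha=1/(1+\rho)$, is $h_\alpha=E(\rho)/\rho$. We have $E(0)=0$, and $E'(\tau)=h(\delta(s_\tau))$ is strictly increasing. Thus $h_\alpha$ increases strictly with $\rho$, and
\begin{equation}
h(p)<h_\alpha<h(\delta(s_\rho))<\log q.
\label{eq:order}
\end{equation}

For $0<\lambda\le1$ define $z_\lambda\in(0,1]$ by $\delta(z_\lambda)=\min(D/\lambda,1-1/q)$, and put
\begin{equation}
b(\lambda)=\lambda h(D/\lambda)=\lambda u(z_\lambda)-D\log z_\lambda .
\label{eq:b}
\end{equation}
Both are continuous in $\lambda$. The function $b$ is strictly increasing: for $\lambda<\lambda'$, inequality~\eqref{eq:legendre} gives $b(\lambda)\le\lambda u(z_{\lambda'})-D\log z_{\lambda'}<b(\lambda')$.

\begin{definition}[Partition functions and effective dimension]
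For $A\subseteq\Fb_q^n$ let
\[
Z_A(s)=\sum_{x\in A}s^{|x|},\qquad
M_\tau(A)=\Bigl(\sum_{x\in A}P(x)^{1/(1+\tau)}\Bigr)^{1+\tau}
=(1-p)^nZ_A(s_\tau)^{1+\tau}.
\]
The \emph{effective dimension} of a linear code $C$ at $s\in(0,1]$ is
\[
K_C(s)=\frac{\log Z_C(s)}{u(s)}.
\]
\end{definition}

Note that $M_0(A)=P(A)$ and $K_C(1)=\dim C$. If $C$ consists of all words supported on a fixed set of $k$ coordinates, then $K_C(s)=k$ for every $s$.

\begin{example}[Running example]
\label{ex:run}
Take $q=2$, $p=0.1$, $\rho=1$ and $R=3/4$, one of the settings simulated in~\cite{tavakoli}, and allow $D=0.04$. Then $\theta=1/9$, $s_\rho=1/3$, $r=0.25$, $h_\alpha\approx0.678$ and $h(D)\approx0.242$.
\end{example}

%==================================================================
\section{The Single-Coset Lower Bound}
\label{sec:single}
%==================================================================

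Let $\Harm=\sum_{j=1}^{q^n}1/j\le1+n\ln q$. For a linear code $C$, let $L_C$ be the largest number of codewords in a ball of radius $nD$. The next lemma is Ar{\i}kan's H\"older argument~\cite{arikan}, allowing one guess to cover several words.

\begin{lemma}[Guesswork in one coset]
\label{lem:single}
For every coset $A$ of $C$ and every list for $A$,
\begin{equation}
\sum_{x\in A}P(x)G(x)^\rho\ge(\Harm L_C)^{-\rho}M_\rho(A).
\label{eq:single}
\end{equation}
Moreover, the cells of any hint satisfy, for every $\tau\ge0$,
\begin{equation}
\sum_AM_\tau(A)\ge2^{n(E(\tau)-\tau r)}.
\label{eq:cells}
\end{equation}
\end{lemma}

\begin{proof}
The function $G$ takes each value at most $L_C$ times on $A$, so $\sum_{x\in A}1/G(x)\le\Harm L_C$. Since $\rho\alpha=1-\alpha$, H\"older's inequality gives
\[
\sum_{x\in A}P(x)^\alpha\le
\Bigl(\sum_{x\in A}P(x)G(x)^\rho\Bigr)^{\alpha}
\Bigl(\sum_{x\in A}\frac1{G(x)}\Bigr)^{1-\alpha}.
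\]
Raising this to the power $1+\rho$ proves~\eqref{eq:single}. By convexity of $t^{1+\tau}$, the sum in~\eqref{eq:cells} is at least $q^{-m\tau}M_\tau(\Fb_q^n)$, and $M_\tau(\Fb_q^n)=2^{nE(\tau)}$.
\end{proof}

%==================================================================
\section{Partition-Function Inequalities}
\label{sec:pf}
%==================================================================

By Lemma~\ref{lem:single}, a code can profit from distortion only if $L_C$ is large. We show that this forces a large effective dimension, which in turn forces a large R\'enyi entropy in every coset.

\begin{theorem}[Code and coset enumerators]
\label{thm:pf}
Let $A$ be a coset of a linear code $C\subseteq\Fb_q^n$.
\begin{enumerate}
\item[(a)] $Z_A(s)\le Z_C(s)$ for $0<s\le1$.
\item[(b)] $K_C(s)$ is nondecreasing on $(0,1]$.
\item[(c)] $\log\bigl(Z_C(s)/Z_A(s)\bigr)\big/\log(1/s)$ is nonincreasing on $(0,1)$.
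\end{enumerate}
\end{theorem}

For $q=2$, part~(a) is due to Sullivan~\cite{sullivan}, and part~(b) is the integrated form of~\cite[Lemma~4]{wu}. Part~(c) is modelled on the inequality $\Pb_{s^\gamma}(\Up)\le\Pb_s(\Up)^\gamma$, $\gamma\ge1$, for increasing events under product measures~\cite[Ch.~2]{grimmett}. Grimmett and Piza~\cite{gp} proved power inequalities of this kind for random-cluster measures. We need the power to be exactly $\gamma$. The expansion over subsets used below goes back to Greene~\cite{greene}.

We use the FKG inequality~\cite{fkg}: if a positive probability measure $\phi$ on the subsets of $[n]$ satisfies $\phi(S\cup T)\phi(S\cap T)\ge\phi(S)\phi(T)$, then any two increasing functions have nonnegative covariance. The hypothesis is preserved by conditioning on whether given coordinates belong to the random set.

\begin{proof}
By continuity we may assume $s<1$.

\noindent\textbf{Step 1: A random-cluster measure.}
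Let $C_S$ be the subcode supported in $S\subseteq[n]$. Let $\Up$ be the increasing family of sets that contain the support of some word of $A$. The number of words of $A$ supported in $S$ is $|C_S|$ if $S\in\Up$, and zero otherwise. Also
\[
s^{|x|}=\sum_{S\supseteq\operatorname{supp}x}s^{|S|}(1-s)^{n-|S|}.
\]
It follows that $\phi(S)=s^{|S|}(1-s)^{n-|S|}|C_S|/Z_C(s)$ is a probability measure and that
\[
Z_A(s)/Z_C(s)=\phi(\Up).
\]
This proves~(a). For the rest of the proof, expectations are under $\phi$. Put $g(s)=\ln Z_C(s)$ and $f(s)=-\ln\phi(\Up)$. Differentiating the subset expansions gives
\begin{equation}
g'(s)=\frac{\Eb|S|-ns}{s(1-s)},\qquad
-f'(s)=\frac{\Eb[\,|S|\mid\Up\,]-\Eb|S|}{s(1-s)}.
\label{eq:deriv}
\end{equation}

The FKG hypothesis holds because $C_S+C_T\subseteq C_{S\cup T}$ and $C_S\cap C_T=C_{S\cap T}$. Let $\omega_i=\mathbf1\{i\in S\}$ and
\[
\pi_i=\phi(\omega_i=1\mid\omega_1,\ldots,\omega_{i-1}).
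\]
For $j<i$, apply FKG to $\omega_i$ and $\omega_j$ conditionally on the other coordinates before $i$. This shows that $\pi_i$ is increasing in $\omega_j$. Since $1\le|C_{S\cup\{i\}}|/|C_S|\le q$, we also have
\[
s\le\pi_i\le\bar s:=\frac{qs}{1+(q-1)s}.
\]

\noindent\textbf{Step 2: Proof of (b).}
Let $\pi_i^0$ be the value of $\pi_i$ at the all-zero history. Then $\pi_i^0\le\Eb\pi_i=\Eb\omega_i$. From $(1-s)^n/Z_C(s)=\phi(\emptyset)=\prod_i(1-\pi_i^0)$ we get
\[
g(s)=\sum_i\ln\frac{1-s}{1-\pi_i^0}.
\]
Put $v(s)=\ln(1+(q-1)s)$. The function $\pi\mapsto\ln\frac{1-s}{1-\pi}$ is convex, vanishes at $s$, and equals $v(s)$ at $\bar s$. Furthermore $\bar s-s=s(1-s)v'(s)$. Hence
\[
g(s)\le\frac{v(s)}{\bar s-s}\sum_i(\pi_i^0-s)
\le\frac{v(s)}{\bar s-s}\bigl(\Eb|S|-ns\bigr)
=\frac{v(s)}{v'(s)}\,g'(s).
\]
Thus $K_C=g/v$ has nonnegative derivative.

\noindent\textbf{Step 3: Proof of (c).}
On histories compatible with $\Up$, let $\pi_i'=\phi(\omega_i=1\mid\omega_1,\ldots,\omega_{i-1},\Up)$. Conditional FKG gives $\pi_i'\ge\pi_i$. The relative entropy of $\phi(\cdot\mid\Up)$ with respect to $\phi$ is $f(s)$. By the chain rule,
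\[
f(s)=\sum_i\Eb\bigl[\mathrm{kl}(\pi_i'\|\pi_i)\bigm|\Up\bigr],
\]
where $\mathrm{kl}$ is binary relative entropy in nats. The function $\mathrm{kl}(\cdot\|\pi)$ is convex, vanishes at $\pi$, and equals $\ln(1/\pi)$ at $1$. Since $\ln(1/\pi)/(1-\pi)$ decreases in $\pi$ and $\pi_i\ge s$,
\[
\mathrm{kl}(\pi_i'\|\pi_i)
\le(\pi_i'-\pi_i)\frac{\ln(1/\pi_i)}{1-\pi_i}
\le(\pi_i'-\pi_i)\frac{\ln(1/s)}{1-s}.
\]
Now $\Eb[\pi_i'\mid\Up]=\Eb[\omega_i\mid\Up]$. As $\pi_i$ is increasing, FKG also gives $\Eb[\pi_i\mid\Up]\ge\Eb\pi_i=\Eb\omega_i$. Summing over $i$ and using~\eqref{eq:deriv}, we obtain
\[
f(s)\le-s\ln(1/s)\,f'(s).
\]
This says that $f(s)/\ln(1/s)$ has nonpositive derivative.
\end{proof}

\begin{corollary}[List size and coset entropy]
\label{cor:pf}
Let $A$ be a coset of $C$. For $0<z\le1$,
\begin{equation}
\log L_C\le K_C(z)u(z)-nD\log z.
\label{eq:list}
\end{equation}
For $0\le\tau\le\rho$ and $0<z\le s_\rho$,
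\begin{equation}
M_\rho(A)\ge M_\tau(A)\,2^{K_C(z)(E(\rho)-E(\tau))}.
\label{eq:entropy}
\end{equation}
\end{corollary}

\begin{proof}
The ball around $y$ contains at most $z^{-nD}Z_{C-y}(z)$ codewords. By~(a) this is at most $z^{-nD}Z_C(z)$, which proves~\eqref{eq:list}.

We have $s_\tau\le s_\rho$ and $s_\tau^{1+\tau}=s_\rho^{1+\rho}$. Therefore~(c) gives
\[
\Bigl(\frac{Z_A(s_\rho)}{Z_C(s_\rho)}\Bigr)^{1+\rho}
\ge\Bigl(\frac{Z_A(s_\tau)}{Z_C(s_\tau)}\Bigr)^{1+\tau},
\quad\text{that is,}\quad
\frac{M_\rho(A)}{M_\tau(A)}\ge\frac{M_\rho(C)}{M_\tau(C)}.
\]
By~(b),
\[
\log\frac{M_\rho(C)}{M_\tau(C)}
=(1+\rho)u(s_\rho)K_C(s_\rho)-(1+\tau)u(s_\tau)K_C(s_\tau)
\ge K_C(s_\rho)\bigl(E(\rho)-E(\tau)\bigr),
\]
and $K_C(s_\rho)\ge K_C(z)$.
\end{proof}

\begin{remark}[Entropy interpretation]
The quantity $\rho^{-1}\log(M_\rho(A)/M_0(A))$ is the R\'enyi entropy of order $\alpha$ of the noise conditioned on $A$. The proof shows that the code itself minimizes this entropy among its cosets, and that the minimum is at least $K_C(s_\rho)h_\alpha$.
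\end{remark}

%==================================================================
\section{Hashing and Covering Bounds}
\label{sec:tools}
%==================================================================

The tools in this section are standard; compare~\cite{zp,pb} for hashing and~\cite{am} for covering. We prove the forms that we need. All blocks have length $N\le n$.

For a noise block $e$ of length $N$, inequality~\eqref{eq:legendre} at $z=s_\rho$ and the identity $\theta s_\rho^{-\rho}=s_\rho$ give
\begin{equation}
\Eb\,2^{\rho Nh(|e|/N)}\le2^{\rho Nu(s_\rho)}\,\Eb\,s_\rho^{-\rho|e|}=2^{\rho Nh_\alpha}.
\label{eq:mgf}
\end{equation}

\begin{lemma}[Random checks]
\label{lem:hash}
Let $\Hm$ be uniform in $\Fb_q^{m'\times N}$. Let $G_{\Hm}(x)$ be the rank of $x$ in its coset, ordered by weight.
\begin{enumerate}
\item[(a)] For every $\gamma>0$ there is $c=c(\gamma,q)$ such that, for all $x$,
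\[
\Eb_{\Hm}[G_{\Hm}(x)^\gamma]\le c\bigl(1+(2^{Nh(|x|/N)}q^{-m'})^\gamma\bigr).
\]
\item[(b)] With probability at least $3/4$, every Hamming ball $B$ satisfies
\[
|B\cap\ker\Hm|\le2^{O(\sqrt n)}\max(1,|B|q^{-m'}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on $j$ given vectors lying in $\ker\Hm$. Their span has at most $q^j$ elements, and any other vector lies in the kernel with conditional probability $q^{-m'}$. Summing over tuples one entry at a time gives, for any set $B$ and integer $t\ge1$,
\[
\Eb\,|B\cap\ker\Hm|^t\le(|B|q^{-m'}+q^t)^t.
\]
For~(a), take the ball of radius $|x|$ around $-x$, put $t=\lceil\gamma\rceil$, and use Jensen's inequality. For~(b), put $t=\lceil\sqrt n\rceil+1$. By Markov's inequality, $|B\cap\ker\Hm|$ exceeds $q^{2t}(|B|q^{-m'}+q^t)$ with probability at most $q^{-2t^2}\le q^{-2n}/4$. There are at most $(n+1)q^n\le q^{2n}$ balls.
\end{proof}

\begin{lemma}[Guessing an unchecked block]
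\label{lem:cover}
For each integer radius $j\ge1$ there is a list for $\Fb_q^N$, independent of $p$ and $\rho$, whose guesswork at radius $j$ satisfies
\[
\Eb[G^\rho]\le(N+1)^{O(1)}\,2^{\rho N[h_\alpha-h(j/N)]^+}.
\]
The implied constant depends only on $q$ and $\rho$.
\end{lemma}

\begin{proof}
Suppose that a group of isometries acts transitively on a set $T$, and that some ball of radius $j$ contains a fraction $\mu$ of $T$. By a union bound, $\lceil(1+N\ln q)/\mu\rceil$ random images of this ball cover $T$ with positive probability. We use this to cover the words of weight $w$ by
\[
(N+1)^{O(1)}2^{N[h(w/N)-h(j/N)]^+}
\]
balls. If $w\le j$, one ball suffices. If $w>N(1-1/q)$, take $T=\Fb_q^N$; a ball has at least $2^{Nh(j/N)}/(N+1)$ points.

In the remaining case let $T$ be the sphere of weight $w$. Let $W$ be symmetric noise with parameter $j/N$. Choose independent symmetric noise $Y$, possibly uniform, so that $Y+W$ has parameter $w/N$. A sum of independent Bernoulli variables with integer mean has a mode at that mean~\cite{js}. This applies to $|W|$, which has mean $j$. It also applies to $|Y+W|$ given any $W$ of weight $j$: the conditional mean is affine in $|W|$ and therefore equals $w$. So for some $y$,
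\[
\Pb\bigl(|W|=j,\ |y+W|=w\bigr)\ge(N+1)^{-2}.
\]
Each value of $W$ of weight $j$ has probability $2^{-Nh(j/N)}$. Hence the ball around $y$ contains at least $2^{Nh(j/N)}/(N+1)^2$ points of $T$, as required.

List the centers of these covers in order of increasing $w$, omit repetitions, and apply~\eqref{eq:mgf}.
\end{proof}

Lists for two disjoint blocks can be merged by ordering the pairs of indices by their product. At most $\Harm t$ pairs have product at most $t$. If the two radii sum to at most $nD$, the merged list therefore has
\begin{equation}
G\le\Harm\,G_1G_2.
\label{eq:merge}
\end{equation}

%==================================================================
\section{The Main Theorem and Its Proof}
\label{sec:main}
%==================================================================

The function $(1-\lambda)h(D/\lambda)$ decreases strictly from $\log q$ to $0$ on $(0,1]$, and is at most $r$ at $\lambda=R$. Let $\lambda_0\in(0,R]$ be the solution of
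\[
(1-\lambda_0)h(D/\lambda_0)=r.
\]
For $\lambda\in[\lambda_0,R]$ define
\begin{align}
\Gamma_\lambda(p,\rho)
&=\rho\bigl[(1-\lambda)h_\alpha-r\bigr]^++\rho\lambda\bigl[h_\alpha-h(D/\lambda)\bigr]^+
\label{eq:profile1}\\
&=\rho\bigl[\max(h_\alpha-r,\ \lambda h_\alpha)-b(\lambda)\bigr]^+.
\label{eq:profile2}
\end{align}
The two expressions agree because, for $\lambda\ge\lambda_0$, the inequality $(1-\lambda)h_\alpha>r$ implies $h_\alpha>h(D/\lambda)$.

\begin{theorem}[Optimal exponent profiles]
\label{thm:main}
Fix $q$, $R$ and $D>0$, and let the noise be symmetric.
\begin{enumerate}
\item[(a)] For every $\Hm\in\Fb_q^{m\times n}$ there is one $\lambda\in[\lambda_0,R]$ such that, for all $p\in(0,1-1/q)$, all $\rho>0$ and all lists,
\[
\Eb[G^\rho]\ge(1+n\ln q)^{-\rho}\,2^{n\Gamma_\lambda(p,\rho)}.
\]
\item[(b)] For every $\lambda\in[\lambda_0,R]$ there is one sequence of matrices and lists such that, for all such $p$ and $\rho$,
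\[
\Eb[G^\rho]\le2^{n\Gamma_\lambda(p,\rho)+O(\sqrt n)}.
\]
All guesses in these lists lie in the observed coset.
\end{enumerate}
\end{theorem}

\begin{proof}
\noindent\textbf{Step 1: Choice of $\lambda$.}
Let $C\subseteq\ker\Hm$ have dimension $nR$. Lists for the cosets of $\ker\Hm$ also serve for the cosets of $C$, so we may work with $C$. By Theorem~\ref{thm:pf}(b), $K_C(z_R)\le K_C(1)=nR$.

If $K_C(z_{\lambda_0})\le n\lambda_0$, take $\lambda=\lambda_0$. Otherwise the intermediate value theorem gives $\lambda\in(\lambda_0,R]$ with $K_C(z_\lambda)=n\lambda$. This choice does not involve $p$ or $\rho$. In both cases \eqref{eq:list} and~\eqref{eq:b} give $L_C\le2^{nb(\lambda)}$. By~\eqref{eq:single},
\begin{equation}
\Eb[G^\rho]\ge\Harm^{-\rho}\,2^{-\rho nb(\lambda)}\sum_AM_\rho(A),
\label{eq:step1}
\end{equation}
where $A$ runs over the cosets of $C$.

\noindent\textbf{Step 2: The converse.}
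There is nothing to prove if $\Gamma_\lambda=0$, since $G\ge1$. If the maximum in~\eqref{eq:profile2} is $h_\alpha-r$, the claim follows from \eqref{eq:step1} and~\eqref{eq:cells} with $\tau=\rho$. In the remaining case,
\[
h(D/\lambda)<h_\alpha<\frac r{1-\lambda}.
\]
This excludes $\lambda=\lambda_0$, so $K_C(z_\lambda)=n\lambda$. Together with~\eqref{eq:order}, it also gives $z_\lambda<s_\rho$. We may thus apply~\eqref{eq:entropy} with $\tau=0$ and $z=z_\lambda$:
\[
\sum_AM_\rho(A)\ge2^{n\lambda\rho h_\alpha}\sum_AP(A)=2^{n\lambda\rho h_\alpha}.
\]
Substituting in~\eqref{eq:step1} proves~(a).

\noindent\textbf{Step 3: Achievability.}
Take $\Hm=[\Hm_1\mid\mathbf0]$ with $\lceil\lambda n\rceil$ zero columns, where $\Hm_1$ has $N=n-\lceil\lambda n\rceil$ columns and satisfies Lemma~\ref{lem:hash}(b). Guess the first block $x$ exactly, by weight within its coset. This takes
\[
G_1\le2^{O(\sqrt n)}\max\bigl(1,2^{Nh(|x|/N)-nr}\bigr)
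\]
guesses. By~\eqref{eq:mgf}, the exponent of $\Eb[G_1^\rho]$ is at most the first term of~\eqref{eq:profile1}. On the second block use Lemma~\ref{lem:cover} with radius $\lfloor nD\rfloor$, which gives the second term. The blocks are independent, so~\eqref{eq:merge} proves~(b).
\end{proof}

\begin{corollary}[Exact exponent]
\label{cor:exact}
Let $\kappa=1-r/h_\alpha$. If $\kappa\le0$, then $\Llin=0$. Otherwise
\begin{equation}
\Llin=\rho\,\kappa\,\bigl[h_\alpha-h(D/\kappa)\bigr]^+.
\label{eq:main}
\end{equation}
For fixed $p$, no sequence of matrices attains $\Llin$ at two distinct values of $\rho$ for which it is positive, even if the lists may depend on $\rho$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, $\Llin=\min_\lambda\Gamma_\lambda$. By~\eqref{eq:order}, $\kappa<R$. For $\kappa>0$, the identity $(1-\kappa)h_\alpha=r$ shows that $h(D/\kappa)<h_\alpha$ exactly when $\kappa>\lambda_0$.

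If $\kappa\le\lambda_0$, then $h_\alpha\le r/(1-\lambda_0)=h(D/\lambda_0)$. Hence $\Gamma_{\lambda_0}=0$, in agreement with the claim.

If $\kappa>\lambda_0$, then $\Gamma_\lambda=\rho[h_\alpha-r-b(\lambda)]$ decreases strictly on $[\lambda_0,\kappa]$, and $\Gamma_\lambda=\rho\lambda[h_\alpha-h(D/\lambda)]$ increases strictly on $[\kappa,R]$. So $\kappa$ is the unique minimizer, which proves~\eqref{eq:main}. Along an optimal sequence of matrices, the numbers $\lambda$ of Theorem~\ref{thm:main}(a) must then converge to $\kappa$. These numbers do not depend on $\rho$, while $\kappa$ increases strictly with $\rho$.
\end{proof}

\begin{remark}[Exact cost of linearity]
Without a hint, Lemmas~\ref{lem:single} and~\ref{lem:cover} give the exponent $\rho[h_\alpha-h(D)]^+$. Revealing the index of the first successful guess modulo $q^m$ divides the guesswork by $q^m$, up to rounding. Interleaving the lists of all cells shows that no hint does better. This gives~\eqref{eq:any}. If $\Llin>0$, then
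\[
\Llin=\rho[h_\alpha-h(D)-r]+\rho[b(1)-b(\kappa)].
\]
The last term is positive, so $\Llin>\Lambda_{\mathrm{any}}$. Since the converse holds for each matrix, no ensemble of linear codes can close this gap.
\end{remark}

\begin{example}[Optimal split]
In Example~\ref{ex:run}, the mean is minimized by leaving a fraction $\kappa\approx0.631$ of the coordinates unchecked, which gives $\Llin\approx0.213$. The second moment instead requires $\kappa\approx0.677$.
\end{example}

%==================================================================
\section{Random-Ensemble Exponent}
\label{sec:random}
%==================================================================

For a random matrix, the savings from the syndrome and from the distortion do not combine: only the larger one counts.

\begin{theorem}[Random checks with distortion]
\label{thm:random}
Let $\Hm$ be uniform in $\Fb_q^{m\times n}$, and use optimal lists for each $\Hm$. Then
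\[
\Lambda_{\mathrm{rand}}:=\lim_{n\to\infty}\frac1n\log\Eb_{\Hm,e}[G^\rho]
=\rho\bigl[h_\alpha-\max(r,h(D))\bigr]^+.
\]
In particular, $\Lambda_{\mathrm{rand}}>\Llin$ whenever $\Llin>0$.
\end{theorem}

\begin{proof}
Guessing exactly gives exponent at most $\rho[h_\alpha-r]^+$, by Lemma~\ref{lem:hash}(a) and~\eqref{eq:mgf}. Ignoring the syndrome gives at most $\rho[h_\alpha-h(D)]^+$, by Lemma~\ref{lem:cover}.

Conversely, Lemma~\ref{lem:hash}(b) gives $L_{\ker\Hm}\le2^{n[h(D)-r]^++O(\sqrt n)}$ with probability at least $3/4$. For such matrices, Lemma~\ref{lem:single} gives exponent at least $\rho(h_\alpha-r-[h(D)-r]^+)$. The exponent is also nonnegative.

Finally, if $\Llin>0$, then $\Llin=\rho[h_\alpha-r-b(\kappa)]<\rho(h_\alpha-r)$. Since $\kappa<1$, formula~\eqref{eq:main} also gives $\Llin<\rho(h_\alpha-h(D))$.
\end{proof}

%==================================================================
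\section{Adaptive Parity Checks}
\label{sec:adaptive}
%==================================================================

Now let each of the $m$ checks depend on the values of the earlier checks. The resulting hint has affine cells, but they need not be cosets of a common code.

\subsection{A Lower Bound for Any Number of Rounds}

\begin{theorem}[Adaptive converse]
\label{thm:adlower}
Suppose $0<h(D)<h_\alpha$, and let $\tau\in(0,\rho)$ solve
\[
E(\tau)=E(\rho)+\rho\log(1-D).
\]
Every hint whose cells are affine subspaces satisfies
\[
\Eb[G^\rho]\ge(1+n\ln q)^{-\rho}\,2^{n[\rho(h_\alpha-h(D))-\tau r]}.
\]
In particular, adaptive checks cannot attain $\Lambda_{\mathrm{any}}$ when it is positive.
\end{theorem}

\begin{proof}
Take $z=z_1$, so that $\delta(z)=D$. Then $0<u(z)=-\log(1-D)\le h(D)<h_\alpha$, so $\tau$ exists. By~\eqref{eq:order}, $z<s_\rho$.

Let a cell $A$ be a coset of $C$, where $C$ may depend on $A$. Since $E(\rho)-E(\tau)=\rho u(z)$, the terms involving $K_C(z)$ in \eqref{eq:list} and~\eqref{eq:entropy} cancel:
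\[
L_C^{-\rho}M_\rho(A)\ge z^{\rho nD}M_\tau(A).
\]
Lemma~\ref{lem:single} now gives $\Eb[G^\rho]\ge\Harm^{-\rho}2^{n[E(\tau)-\tau r+\rho D\log z]}$. It remains to use $h(D)=u(z)-D\log z$.
\end{proof}

\subsection{Two Rounds Beat Every Matrix}

\begin{theorem}[Strict gain from adaptivity]
\label{thm:adupper}
If $D>0$ and $\Llin>0$, there are strategies using $m$ checks in two rounds for which
\[
\limsup_{n\to\infty}\frac1n\log\Eb[G^\rho]<\Llin.
\]
\end{theorem}

\begin{proof}
Put $F(\lambda)=\rho[\lambda h_\alpha-b(\lambda)]$. Near $\kappa$ this function is positive and strictly increasing, and $F(\kappa)=\Llin$. By~\eqref{eq:order} we can choose $p'>p$ and $\beta$ with
\[
h(p')<\beta<h_\alpha,\qquad \beta-h(p')\ge2\rho(h_\alpha-\beta).
\]
Let $\eps>0$ be small. We omit rounding, which affects the bounds by constant factors.

\noindent\textbf{Step 1: The strategy.}
Let $x$ be the first block of the noise, of length $N=(1-\kappa-\eps)n$. In round one, apply $N\beta/\log q$ uniformly random checks to $x$. Call the outcome \emph{light} if the resulting coset contains a word of weight at most $p'N$, and \emph{heavy} otherwise.

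After a light outcome, apply all remaining checks, at random, to a new block of length $2\eps n$. After a heavy outcome, apply them at random to $x$. The unchecked block has length $(\kappa-\eps)n$ or $(\kappa+\eps)n$, respectively. Guess the checked blocks exactly, use Lemma~\ref{lem:cover} on the unchecked block, and merge the lists by~\eqref{eq:merge}. We draw all checks in advance and average over them.

\noindent\textbf{Step 2: Light outcomes.}
Let $G_1$ be the coset rank of $x$ after round one. If $|x|\le p'N$, Lemma~\ref{lem:hash}(a) gives $\Eb[G_1^\rho\mid x]=O(1)$. If $|x|>p'N$, a union bound gives $\Pb(\text{light}\mid x)=O(2^{N(h(p')-\beta)})$. In this second case, apply Cauchy--Schwarz conditionally on $x$, followed by Lemma~\ref{lem:hash}(a) with $\gamma=2\rho$ and~\eqref{eq:mgf}. Altogether,
\[
\Eb[G_1^\rho\mathbf1_{\mathrm{light}}]
=O\bigl(1+2^{N[(h(p')-\beta)/2+\rho(h_\alpha-\beta)]}\bigr)=O(1).
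\]
The second block receives $nr-N\beta\ge n(1-\kappa)(h_\alpha-\beta)$ bits of checks. For small $\eps$ this exceeds $2\eps nh_\alpha$, so the $\rho$-th moment of its rank is also $O(1)$. By independence of the blocks, light outcomes contribute exponent at most $F(\kappa-\eps)<\Llin$.

\noindent\textbf{Step 3: Heavy outcomes.}
A heavy outcome implies $|x|>p'N$. Let $G_1'$ be the coset rank of $x$ under all $m$ checks drawn for this branch. Lemma~\ref{lem:hash}(a) and~\eqref{eq:mgf} give
\[
\Eb\bigl[(G_1')^\rho\mathbf1\{|x|>p'N\}\bigr]
=O\bigl(\Pb(|x|>p'N)+2^{\rho(Nh_\alpha-nr)}\bigr)
=O\bigl(2^{-cn}+2^{-\rho\eps h_\alpha n}\bigr),
\]
where $c>0$ does not depend on $\eps\le(1-\kappa)/2$. For small $\eps$ the second term dominates. Heavy outcomes therefore contribute exponent at most
\[
F(\kappa+\eps)-\rho\eps h_\alpha=\rho[\kappa h_\alpha-b(\kappa+\eps)]<\Llin.
\]
Some realization of the checks does at least as well as the average.
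\end{proof}

%==================================================================
\section{Numerical Comparison}
\label{sec:num}
%==================================================================

Table~\ref{tab:values} evaluates the formulas for Example~\ref{ex:run}. At $D=0$, all four exponents equal $h_\alpha-r\approx0.428$. At $D=0.04$ the random ensemble gains nothing, while the best matrix roughly halves the exponent.

\begin{table}[!ht]
\centering
\caption{Exponent of $\Eb[G]$ for $q=2$, $p=0.1$, $R=3/4$, $D=0.04$.}
\label{tab:values}
\begin{tabular}{lll}
\toprule
Hint & Exponent & Result\\
\midrule
Uniformly random matrix & $0.428$ & Theorem~\ref{thm:random}\\
Best matrix & $0.213$ & Corollary~\ref{cor:exact}\\
Best adaptive checks & at least $0.204$, and less than $\Llin$ & Theorems~\ref{thm:adlower} and~\ref{thm:adupper}\\
Best unrestricted hint & $0.186$ & Equation~\eqref{eq:any}\\
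\bottomrule
\end{tabular}
\end{table}

%==================================================================
\section{Conclusion}
%==================================================================

For symmetric noise and Hamming distortion $D>0$, the best exponent attainable with a parity-check matrix is given by~\eqref{eq:main}. Whenever it is positive, it falls short of the full shift $\rho r$ that holds at $D=0$. Every matrix is matched to first order, at all moments and noise levels at once, by one that checks a single block and leaves the other coordinates free. Adaptive checks recover part of the loss, but not all of it when the unrestricted exponent is positive. The exact adaptive exponent, and the optimal exponent for asymmetric noise or noise with memory, are not determined here.

\end{document}
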